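\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Bn}{{\cal B}^{+,n}}
\newcommand{\Wh}{\widehat{W}^{(q)}(\lambda)}
\newcommand{\Wn}{\overline{W}_n}

\begin{document}
\begin{center}
{\Large\bf Optimal Networks as Limits of Point Allocations:\\[2pt] a Proof by Counting Dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky showed that the cost of an optimal network is the limit of rescaled Wasserstein distances, minimized over $n$ auxiliary atoms. We give a short, self-contained proof. One inequality follows from linear dependence and H\"older's inequality, the other from cutting an arbitrary network into small pieces. No minimizer of either problem is needed.
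\end{abstract}

\section{Introduction}
In Monge's transportation problem the price of a shipment is proportional to its mass. In the network problem of Gilbert [G] and Xia [X] the price is concave in the mass, so it pays to let routes merge. An account of this theory is given in [BCM].

Fix $q>1$, sources $x_1,\dots,x_N\in\R^k$ and sinks $y_1,\dots,y_N\in\R^k$, not necessarily distinct. Let them carry masses $m_i,m_i^*\geq0$ with $\sum m_i=\sum m_i^*>0$, and put
\begin{equation}\label{lambda}
\lambda^+=\sum_{i=1}^N m_i\delta_{x_i},\qquad \lambda^-=\sum_{i=1}^N m_i^*\delta_{y_i},\qquad \lambda=\lambda^+-\lambda^- .
\end{equation}

\begin{definition}
A {\em network} for $\lambda$ is a finite family $G$ of oriented segments $e=[u_e,v_e]$ in $\R^k$, called edges, with weights $w_e>0$ that satisfy Kirchhoff's law
\begin{equation}\label{kirch}
\sum_{e\in G}w_e(\delta_{u_e}-\delta_{v_e})=\lambda .
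\end{equation}
With $|e|=|u_e-v_e|$, the cost of $G$ and the optimal cost are
$$C(G):=\sum_{e\in G}w_e^{1/q}|e|,\qquad \Wh:=\inf_G C(G).$$
\end{definition}

As in [X], the balance at a source or sink refers to the net flow. We allow edges to cross, overlap or have length zero, but embedded graphs give the same infimum. Indeed, one can drop the edges of length zero, subdivide at intersections, and merge coinciding pieces by adding their weights with signs. Subdivision preserves the cost, and merging lowers it because $|a\pm b|^{1/q}<a^{1/q}+b^{1/q}$ for $a,b>0$.

A {\em plan} between positive measures $\nu^+,\nu^-$ of equal mass is a positive measure $\pi$ on $\R^k\times\R^k$ with these marginals. All our measures have finite support, and the Wasserstein distance is given by
$$W_q(\nu^+,\nu^-)^q:=\min_\pi\int|u-v|^q\,d\pi(u,v).$$

Wolansky studied $W_q(\mu+\lambda^+,\mu+\lambda^-)$ as a function of an auxiliary measure $\mu$. If the mass of $\mu$ is prescribed and tends to infinity, the rescaled minimum tends to $W_1(\lambda^+,\lambda^-)$ [W2]. The main theorem of [W1] says that prescribing the number $n$ of atoms leads to $\Wh$ instead.

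The proof in [W1] is the only one we know of. For the lower bound it introduces regular plans, produces them by two rerouting operations, and shows that they form a compact set and that a regular minimizer exists. It then counts intersecting chains to bound the number of edges by $n+2N^3$. We replace all of this by one observation: (\ref{kirch}) is a linear equation in a space of dimension at most $n+2N$, so $n+2N$ edges suffice. For the upper bound, [W1] starts from an optimal network and solves an approximate allocation problem with a Lagrange multiplier. We write down an explicit plan for an arbitrary network.

The ingredients are not new. The use of H\"older's inequality and the allocation of atoms in proportion to $w_e^{1/q}|e|$ come from [W1]. Lemma~\ref{basic} is Carath\'eodory's argument for the existence of basic solutions of a linear program, known for flows as the cycle free property [AMO, Ch.~11]. Cycles are removed from networks in a similar way in [X, BCM]. Equally spaced relay points also appear in [BRT], for planar trees with one sink and $q=2$. Our contribution is to show that these ingredients suffice, with no structure theory of plans.

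\section{Main results}
Let $\Bn$ denote the positive measures on $\R^k$ supported on at most $n$ points, and set
$$\Wn:=\inf_{\mu\in\Bn}W_q(\mu+\lambda^+,\mu+\lambda^-).$$

\begin{theorem}[{[W1, Theorem 2.1]}]\label{th1}
For every $q>1$ and all $\lambda^\pm$ of the form (\ref{lambda}),
$$\lim_{n\to\infty}n^{1-1/q}\,\Wn=\Wh .$$
\end{theorem}

The whole proof consists of Lemma~\ref{basic} and Section~\ref{s1}.

The same lemma also yields the companion results of [W1] on minimizers (Lemma 2.1 and Theorem 2.2 there). We include them, although Theorem~\ref{th1} does not depend on them. Write $[G]$ for the union of the edges of a network, and $[\pi]$ for the union of the segments $[u,v]$ with $(u,v)$ in the support of a plan $\pi$.

\begin{theorem}\label{th2}
Let $\lambda\neq0$.
\begin{description}
\item{(a)} For each $n$ the infimum $\Wn$ is attained. The minimizer and its optimal plan $\pi$ can be chosen so that $[\pi]$ is traced by a forest with fewer than $4N$ straight edges.
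\item{(b)} Let $\mu_n\in\Bn$ be any minimizers, and let $\pi_n$ be any optimal plans between $\mu_n+\lambda^+$ and $\mu_n+\lambda^-$. Then every subsequence of $[\pi_n]$ has a further subsequence converging in the Hausdorff metric to $[G]$, for some optimal network $G$ with fewer than $4N$ edges.
\end{description}
\end{theorem}

\begin{remark}
Part (b) needs no regularity assumption on the minimizers. Optimal networks need not be unique, and the proof in [W1] also passes to a subsequence. If $\lambda=0$, then $\Wn=\Wh=0$ and every $\mu$ is a minimizer.
\end{remark}

The proofs give a rate of convergence as well.

\begin{corollary}\label{rate}
For $n>4N$,
$$(n-4N)^{1-1/q}\,\Wn\ \leq\ \Wh\ \leq\ (n+2N)^{1-1/q}\,\Wn .$$
\end{corollary}

\section{An auxiliary result}
\begin{lemma}\label{basic}
Let $(a_e)$ be a finite family in a real vector space, and let $c_e\geq0$ and $p_e\geq0$. There are numbers $w_e\geq0$ such that
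\begin{equation}\label{lp}
\sum w_ea_e=\sum p_ea_e,\qquad \sum c_ew_e\leq\sum c_ep_e,
\end{equation}
and the family $(a_e:\ w_e>0)$ is linearly independent.
\end{lemma}

\begin{proof}
Among the solutions $w\geq0$ of (\ref{lp}), of which $p$ is one, take one with the fewest nonzero entries. Suppose that $\sum\sigma_ea_e=0$ for some $\sigma\neq0$ vanishing outside the support of $w$. Replacing $\sigma$ by $-\sigma$ if necessary, we may assume that $\sum c_e\sigma_e\geq0$ and that some $\sigma_e$ is positive. (If the sum is positive, the second condition follows from $c\geq0$. If it is zero, either sign is allowed.) Put $t=\min\{w_e/\sigma_e:\sigma_e>0\}$. Then $w-t\sigma\geq0$ solves (\ref{lp}) and has fewer nonzero entries, a contradiction.
\end{proof}

\section{Proof of Theorems \ref{th1} and \ref{th2}}
\subsection{Proof of Theorem \ref{th1}}\label{s1}

{\it From plans to networks.} Let $\mu\in\Bn$, and let $\pi=\sum p_e\delta_{(u_e,v_e)}$ be a plan between $\mu+\lambda^+$ and $\mu+\lambda^-$. Subtracting its marginals gives
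$$\sum p_e(\delta_{u_e}-\delta_{v_e})=\lambda .$$
The vectors $a_e=\delta_{u_e}-\delta_{v_e}$ are signed measures on the support of $\mu+\lambda^++\lambda^-$, so they lie in a space of dimension at most $n+2N$. Lemma~\ref{basic}, with $c_e=|e|^q$, therefore gives a network $G$ with at most $n+2N$ edges and $\sum w_e|e|^q\leq\int|u-v|^qd\pi$. By H\"older's inequality,
\begin{equation}\label{holder}
C(G)=\sum_{e\in G} w_e^{1/q}|e|\leq(n+2N)^{1-1/q}\Big(\sum_{e\in G} w_e|e|^q\Big)^{1/q}.
\end{equation}
Taking the infimum over $\pi$ and $\mu$, we get
\begin{equation}\label{lower}
\Wh\leq(n+2N)^{1-1/q}\,\Wn .
\end{equation}

\medskip\noindent
{\it From networks to plans.} We may assume $\lambda\neq0$, since otherwise $\Wn=\Wh=0$. Let $G$ be any network, with $r$ edges. For $n>r$ put $\varepsilon=C(G)/(n-r)>0$. Discard the edges of length zero, and cut every other edge $e$ into $\lceil w_e^{1/q}|e|/\varepsilon\rceil$ equal pieces of weight $w_e$. The result is a network $G'$ with $C(G')=C(G)$. It has at most $C(G)/\varepsilon+r=n$ edges, and each of them satisfies $w_e^{1/q}|e|\leq\varepsilon$. Set
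$$\mu=\sum_{e\in G'}w_e\delta_{v_e}\in\Bn,\qquad
\pi=\sum_{e\in G'}w_e\delta_{(u_e,v_e)}+\sum_{i=1}^Nm_i^*\delta_{(y_i,y_i)} .$$
The second marginal of $\pi$ is $\mu+\lambda^-$. By (\ref{kirch}), the first is $(\mu+\lambda)+\lambda^-=\mu+\lambda^+$. Hence
$$\Wn^{\,q}\leq\sum_{e\in G'}\big(w_e^{1/q}|e|\big)^q\leq\varepsilon^{q-1}C(G),$$
that is,
\begin{equation}\label{upper}
(n-r)^{1-1/q}\,\Wn\leq C(G).
\end{equation}

Letting $n\to\infty$ in (\ref{lower}) and (\ref{upper}) gives
$$\Wh\leq\liminf_{n\to\infty} n^{1-1/q}\,\Wn\leq\limsup_{n\to\infty} n^{1-1/q}\,\Wn\leq C(G).$$
Taking the infimum over $G$ proves the theorem. \qed

\begin{remark}
The only geometric fact used is that an edge can be cut into equal pieces. So Theorem~\ref{th1} holds, with the same proof, in every geodesic metric space.
\end{remark}

\subsection{Proof of Theorem \ref{th2}}
From [W1] we borrow the formulation with labelled points, and the idea of erasing vertices of degree two before passing to the limit.

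Take one abstract vertex for each source and each sink of positive mass (the {\em terminals}), and $n$ further vertices (the {\em relays}). Draw an arc from every source or relay to every relay or sink. A {\em flow} is a function $f\geq0$ on the arcs whose net outflow is $m_i$ at the $i$th source, $-m_i^*$ at the $i$th sink, and $0$ at each relay. Place the terminals at their given positions and the relays at $Z=(z_1,\dots,z_n)$. Each arc $e$ becomes a segment $[u_e,v_e]$, and we put
$$F(Z,f):=\sum f_e|e|^q .$$
Let $\alpha_j$ be the inflow at the $j$th relay and $\mu=\sum\alpha_j\delta_{z_j}$. Then $\pi=\sum f_e\delta_{(u_e,v_e)}$ is a plan between $\mu+\lambda^+$ and $\mu+\lambda^-$, of cost $F(Z,f)$. Every $\mu\in\Bn$ and every such plan arise in this way: where several vertices share a position, divide the mass leaving or entering it in proportion to their masses. Thus $\Wn^{\,q}=\inf F$.

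\medskip\noindent
{\it Step 1: existence.} Call $f$ a {\em forest flow} if the arcs with $f_e>0$ contain no cycle when orientations are ignored. Loops and pairs of opposite arcs count as cycles. The incidence vectors of the arcs of a cycle are linearly dependent. So by Lemma~\ref{basic}, for any prices $c_e\geq0$, every flow can be replaced by a forest flow that costs no more.

Delete an arc $e$ from a forest flow, and sum the net outflows over the component containing its tail. This shows that $f_e$ belongs to the finite set
$$\Lambda:=\Big\{\sum_{i\in I}m_i-\sum_{j\in J}m_j^*\ :\ I,J\subset\{1,\dots,N\}\Big\}\cap(0,\infty),$$
which does not depend on $n$. In particular, for each $n$ there are finitely many forest flows. Projecting the relays onto the compact convex hull of the terminals does not increase $F$. Hence $F$ attains its minimum.

\medskip\noindent
{\it Step 2: a minimizer uses all vertices, and only short arcs.} Let $(Z,g)$ minimize $F$. Since $\lambda\neq0$, there are arcs $b$ with $g_b>0$ and $|b|>0$. If some relay carried no flow, we could move it to the midpoint of such an arc and route $g_b$ through it. This multiplies the cost of $b$ by $2^{1-q}<1$, contradicting minimality. So every vertex carries flow.

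Now fix any such $b$, and take the prices $c_b=|b|^q/2$ and $c_e=|e|^q$ for $e\neq b$. Step 1 gives a forest flow $h$ with
$$\sum c_eh_e\leq\sum c_eg_e<\Wn^{\,q}.$$
As $F(Z,h)\geq\Wn^{\,q}$, we must have $h_b>0$, and so $h_b\geq\min\Lambda$. It follows that
$$|b|\leq\eta_n:=(2/\min\Lambda)^{1/q}\,\Wn ,$$
and $\eta_n\to0$ by Theorem~\ref{th1}. Thus the union of the arcs used by $g$ contains all the vertices and lies within distance $\eta_n$ of them.

\medskip\noindent
{\it Step 3: reduction to a small forest.} Let $(Z,g)$ represent $(\mu_n,\pi_n)$. By Step 1 there is a forest flow $f$ such that $(Z,f)$ is also a minimizer. In this forest every relay has degree at least two. A relay of degree two has one incoming and one outgoing arc, of equal weight, so by strict convexity it is the midpoint of its neighbours. Erasing these relays therefore changes neither the union of the segments nor the cost $C$. Call the resulting network $G_n$.

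Suppose the forest $G_n$ has $t\leq2N$ terminals, $s$ relays and $r$ edges. Counting degrees gives $t+3s\leq2r\leq2(t+s-1)$. Hence $s\leq t-2$ and $r<4N$, and the minimizer $(Z,f)$ proves (a). Step 2, applied to both $g$ and $f$, shows that the Hausdorff distance between $[\pi_n]$ and $[G_n]$ is at most $\eta_n$.

\medskip\noindent
{\it Step 4: the limit.} The flow $f$ uses fewer than $n+2N$ arcs, so (\ref{holder}) and Theorem~\ref{th1} give
$$C(G_n)\leq(n+2N)^{1-1/q}\,\Wn\longrightarrow\Wh .$$
The weights of $G_n$ lie in $\Lambda$, so its total length is bounded. Every component contains a terminal, so its vertices stay in a bounded set. There are only finitely many possibilities for the underlying weighted, oriented forest. Any subsequence therefore has a further subsequence along which this forest is fixed and the positions of its vertices converge. The limit $G$ satisfies (\ref{kirch}) and $C(G)\leq\Wh$, so it is an optimal network with fewer than $4N$ edges. Along this subsequence $[G_n]\to[G]$, and hence $[\pi_n]\to[G]$. This proves (b). \qed

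\medskip
Corollary~\ref{rate} is trivial for $\lambda=0$. Otherwise it follows from (\ref{lower}) and from (\ref{upper}) applied to this network $G$.

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[AMO]} R. K. Ahuja, T. L. Magnanti and J. B. Orlin, {\it Network Flows: Theory, Algorithms, and Applications}, Prentice Hall (1993)
\item{[BCM]} M. Bernot, V. Caselles and J.-M. Morel, {\it Optimal Transportation Networks}, Lecture Notes in Math. {\bf 1955}, Springer (2009)
\item{[BRT]} M. Brazil, C. J. Ras and D. A. Thomas, {\it A flow-dependent quadratic Steiner tree problem in the Euclidean plane}, arXiv:1111.2109
\item{[G]} E. N. Gilbert, {\it Minimum cost communication networks}, Bell System Tech. J. {\bf 46}, 2209--2227 (1967)
\item{[W1]} G. Wolansky, {\it Limit theorems for optimal mass transportation and applications to networks}, arXiv:0908.0266 (also listed as {\it Optimal networks by mass transportation via points allocation})
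\item{[W2]} G. Wolansky, {\it Limit theorems for optimal mass transportation}, arXiv:0903.0145
\item{[X]} Q. Xia, {\it Optimal paths related to transport problems}, Commun. Contemp. Math. {\bf 5}, 251--279 (2003)
\end{description}
\end{document}
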